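# Time Complexity of Deciding Whether the Hypervolume Indicator Gradient Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypervolume indicator of $\mu$ points in an $m$-dimensional objective space is a piecewise polynomial function of their coordinates. Emmerich and Deutz conjectured that its differentiability is governed by a condition on pairs of points, called interlacing, and asked how fast this condition can be checked.

We prove the conjecture for sets with no point on the boundary of the reference space, and give the additional condition needed on the boundary. For fixed $m$ and every $\varepsilon>0$ we decide differentiability in time $O(\mu^{e(m)+\varepsilon})$, where $e(m)$ is $1$ for $m\le4$, $3/2$ for $m=5,6$, $5/3$ for $m=7,8$, and $2$ for $m\ge9$. Under the combinatorial clique hypothesis, no combinatorial algorithm achieves a smaller exponent for any $m$. For arbitrary algorithms, near-linear time in five objectives, for the test or for the gradient itself, would imply near-linear triangle detection in sparse graphs.

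**Keywords:** Hypervolume Indicator, Gradient Field, Differentiability, Computational Complexity, Conditional Lower Bounds.

## 1 Introduction

Gradient-based hypervolume maximization treats an approximation set as one long vector and moves all of its points at once. The gradient can fail to exist when two points share an objective value. Whether it does fail depends on the other points, which may hide the tie.

Emmerich and Deutz [1] compute the gradient at sets without ties in optimal time $\Theta(\mu\log\mu)$ for two and three objectives, and in time $O(\mu^2)$ for four. Where ties may matter, their algorithm issues a warning. They show that an *interlaced* pair of points prevents differentiability, conjecture the converse, and leave the efficient detection of such pairs open [1, Sect. 4.3]. This leads to three questions:

- At exactly which approximation sets does the gradient exist?
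- How fast can its existence be decided?
- Up to which number of objectives can near-linear time be expected?

The first question is answered by Theorem 1, in the objective space and, for differentiable objectives, in the decision space. The other two are governed by the following exponents.

| Objectives $m$ | 2, 3, 4 | 5, 6 | 7, 8 | $\ge9$ |
|---|---|---|---|---|
| Exponent $e(m)$ | $1$ | $3/2$ | $5/3$ | $2$ |
| Lower bound from | input size | triangles | 5-cliques | 4-cliques |

Theorem 2 attains these exponents up to a factor $\mu^\varepsilon$, deterministically and using only comparisons between input numbers. Theorem 3 gives reductions from the listed graph problems. The reductions are unconditional. The resulting optimality for $m\ge5$ assumes the combinatorial clique hypothesis and concerns combinatorial algorithms only.

Section 2 reviews earlier work and Section 3 fixes the definitions. Sections 4, 5 and 6 contain the characterization, the algorithms and the lower bounds. Section 7 discusses what remains open.

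## 2 Related Work

The hypervolume gradient was introduced in [2] and analyzed for general $m$ in [1]. Deutz, Emmerich and Wang [3] treat second derivatives, and Emmerich [4] studies ascent methods for nonsmooth layered indicators. We know of no earlier determination of the complexity of the differentiability test. Standard range searching checks all pairs for interlacing in near-quadratic time. Our results improve on this for $m\le8$ and show that it is conditionally optimal for $m\ge9$.

More is known about the *value* of the indicator. Chan [5] computes it in time $\mu^{m/3}\operatorname{polylog}\mu$ for $m\ge4$, an exponent that always exceeds $e(m)$. Lower bounds come from Chan's encoding of cliques by boxes in Klee's measure problem [6], which transfers to the hypervolume by Bringmann's reduction [7]. Chan, He and Yu [8] give related reductions for selecting two orthants. We reuse the box encoding and the standard representation of an interval by two coordinates. The additional step is to let many groups of tied points share one family of boxes without hiding each other.

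Our algorithm borrows two ideas. From Overmars and Yap [9] it takes the separate treatment of boxes that restrict only one coordinate within a cell. As in Chan's semi-online algorithms [10], it balances the number of blocks against the size of a structure built inside each block. The partition that makes these ideas applicable here is constructed in Section 5.1.

Several hardness hypotheses have recently been refuted by algebraic algorithms [11,12]. We therefore state our reductions separately from the hypothesis used to interpret them.

## 3 Formal Definition of the Problem

### 3.1 Hypervolume Indicator

Objectives are maximized, $m\ge2$ is fixed, and the reference point is the origin. The relations $\le$ and $<$ between vectors are required in every coordinate, and $u\wedge v$ is the coordinatewise minimum. We say that $w$ *covers* $u$ if $u\le w$. The projection $\pi_k$ omits coordinate $k$.

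Put $B(y)=\prod_k(0,y_k]$, which is empty unless $y>0$. For a vector $\mathbf Y\in\mathbb R^{\mu m}$ with subvectors $y^{(1)},\dots,y^{(\mu)}$, let
$$\mathcal H(\mathbf Y)=\lambda\Big(\bigcup_i B(y^{(i)})\Big),$$
where $\lambda$ is Lebesgue measure. Given $\mathbf f:\mathbb R^d\to\mathbb R^m$, the map $\mathbf F$ applies $\mathbf f$ to each subvector $x^{(i)}$ of $\mathbf X\in\mathbb R^{\mu d}$, and $\mathcal H_{\mathbf F}=\mathcal H\circ\mathbf F$.

### 3.2 Interlaced and Emergent Subvectors

The *$k$-th face* of subvector $i$ is
$$\Phi_k^{(i)}=B(\pi_ky^{(i)})\setminus\bigcup_{l:\;y_k^{(l)}>y_k^{(i)}}B(\pi_ky^{(l)}).$$

**Definition 1.** Two subvectors $y^{(i)},y^{(j)}>0$ with $i\ne j$ are *interlaced in coordinate $k$* if $y_k^{(i)}=y_k^{(j)}$ and $\lambda(\Phi_k^{(i)}\cap\Phi_k^{(j)})>0$. A subvector $y^{(i)}$ is *emergent in coordinate $k$* if $y_k^{(i)}=0$ and $\lambda(\Phi_k^{(i)})>0$.

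The first notion is [1, Definition 2] for subvectors in the interior of the reference space. The second can occur only on its boundary.

For $u>0$, removing finitely many boxes $B(w)$ from $B(u)$ leaves positive measure exactly when no $w$ covers $u$. Indeed, if none does, all points of $B(u)$ sufficiently close to $u$ remain. Hence two positive subvectors tied in coordinate $k$ are interlaced in $k$ if and only if
$$\text{no } y^{(l)}\text{ with }y_k^{(l)}>y_k^{(i)}\text{ covers }y^{(i)}\wedge y^{(j)}.\tag{1}$$
Likewise, $y^{(i)}$ is emergent in $k$ if and only if $y_k^{(i)}=0$, $\pi_ky^{(i)}>0$, and no positive subvector covers it.

### 3.3 Computational Tools

We work on a random access machine that can compare input numbers in constant time. The notation $\tilde O$ hides factors polylogarithmic in the input size. We use two known results in fixed dimension.

**Range trees** [13]. After $\tilde O(n)$ preprocessing of $n$ points, one can decide in $\tilde O(1)$ time whether an axis-parallel box contains a point, and find one that maximizes a prescribed coordinate.

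**Local bounds** (Kaplan et al. [14]; see also [15, Sects. 2.2–2.3]). Let $b\ge2$ and $\nu\ge1$. Given at most $\nu$ vectors in $\mathbb R^b$ without ties, one can compute in $\tilde O(\nu^{\lfloor b/2\rfloor})$ time a set $U\subset(\mathbb R\cup\{-\infty\})^b$ of size $O(\nu^{\lfloor b/2\rfloor})$ with the following property: a point $q$ is covered by none of the vectors if and only if $u<q$ for some $u\in U$.

Here and below, *without ties* means that the values in each coordinate are pairwise distinct.

## 4 The Domain of the Gradient Field

Introduce a dummy index $0$ with $y_k^{(0)}=0$. For $z\in(0,\infty)^{m-1}$ put
$$S_k(z)=\{0\}\cup\{i\ge1:z\in B(\pi_ky^{(i)})\},$$
and let $A_k(z)$ be the set of indices in $S_k(z)$ that maximize $y_k^{(i)}$. For $\mathbf V\in\mathbb R^{\mu m}$, with $v_k^{(0)}=0$, define
$$D(\mathbf V)=\sum_{k=1}^m\int\max_{i\in A_k(z)}v_k^{(i)}\,dz.$$
Such integrals of maxima are familiar as Lovász extensions of coverage functions [16]. The integrands vanish outside a fixed bounded set, so $D$ is Lipschitz continuous.

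**Lemma 1.** *As $\mathbf V\to0$, we have $\mathcal H(\mathbf Y+\mathbf V)=\mathcal H(\mathbf Y)+D(\mathbf V)+O(\|\mathbf V\|^2)$.*

*Proof.* Use the maximum norm. For each $k$, Fubini's theorem gives
$$\mathcal H(\mathbf Y)=\int\max_{i\in S_k(z)}y_k^{(i)}\,dz.$$
Add $\mathbf V$ in $m$ steps, where step $k$ changes the $k$-th coordinate of all subvectors, and evaluate step $k$ by the $k$-th of these formulas.

The earlier steps have altered $S_k(z)$ only on a set of measure $O(\|\mathbf V\|)$. On that set, both the change of the integrand and $\max_{i\in A_k(z)}v_k^{(i)}$ have absolute value at most $\|\mathbf V\|$. Outside it the two are equal, provided $2\|\mathbf V\|$ is smaller than every nonzero gap between $y_k^{(0)},\dots,y_k^{(\mu)}$. Summing over the steps proves the claim. □

Call subvector $i$ *mobile in coordinate $k$* if $\nabla f_k(x^{(i)})\ne0$.

**Theorem 1.** *Let $\mathbf f$ be differentiable at every subvector of $\mathbf X$, and let $\mathbf Y=\mathbf F(\mathbf X)$. The following are equivalent:*

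1. *$\mathcal H_{\mathbf F}$ is totally differentiable at $\mathbf X$.*
2. *All partial derivatives of $\mathcal H_{\mathbf F}$ exist at $\mathbf X$.*
3. *No subvector of $\mathbf Y$ is interlaced or emergent in a coordinate in which it is mobile.*

*In particular, $\mathcal H$ is differentiable at $\mathbf Y$ if and only if there is no interlaced pair and no emergent subvector.*

*Proof.* Let $\mathbf J$ be the Jacobian of $\mathbf F$ at $\mathbf X$. Lemma 1 and the Lipschitz continuity of $D$ give
$$\mathcal H_{\mathbf F}(\mathbf X+\mathbf U)=\mathcal H_{\mathbf F}(\mathbf X)+D(\mathbf{JU})+o(\|\mathbf U\|).\tag{2}$$

For $i\ge1$, we have $i\in A_k(z)$ exactly when $y_k^{(i)}\ge0$ and $z\in\Phi_k^{(i)}$. In that case $0\in A_k(z)$ exactly when $y_k^{(i)}=0$. Consequently
$$\{z:\ i\in A_k(z),\ |A_k(z)|\ge2\}\tag{3}$$
has positive measure if and only if subvector $i$ is interlaced or emergent in $k$.

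Assume statement 3 and put $\mathbf V=\mathbf{JU}$. For almost every $z$, either $A_k(z)$ is a singleton or all of its members satisfy $v_k^{(i)}=0$ for every $\mathbf U$. Thus $D(\mathbf{JU})$ is linear in $\mathbf U$, and (2) proves statement 1. Statement 1 implies statement 2.

Suppose statement 3 fails for $i$ and $k$. Choose a coordinate unit vector $\mathbf U$ that moves only $x^{(i)}$ and gives $v_k^{(i)}\ne0$. The right partial derivative minus the left one equals
$$D(\mathbf V)+D(-\mathbf V)=\sum_{l=1}^m\int\Big(\max_{j\in A_l(z)}v_l^{(j)}-\min_{j\in A_l(z)}v_l^{(j)}\Big)\,dz.\tag{4}$$
All integrands are nonnegative, and the $k$-th is positive on (3). Hence statement 2 fails.

The last assertion is the case where $\mathbf f$ is the identity. □

This proves the conjecture of [1] when no subvector lies on the boundary of the reference space. It also identifies the additional differentiable points mentioned in [1, Remark 4].

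*Example 1.* The subvectors $(1,4,2)$ and $(4,1,2)$ are interlaced. For each of them, the one-sided derivatives in the third coordinate are $3$ and $4$. Adding $(2,2,3)$ covers their minimum $(1,1,2)$ and restores differentiability. The single subvector $(1,0)$ is emergent, which shows that the boundary condition is needed.

*Remark 1.* At a local maximum of $\mathcal H_{\mathbf F}$, both $D(\mathbf{JU})$ and $D(-\mathbf{JU})$ are nonpositive. Their sum is nonnegative by (4), so both vanish. For differentiable $\mathbf f$, every local maximum is therefore a zero of the gradient field, and a failed differentiability test certifies that the set can be improved.

## 5 Efficient Testing

We will group the minima in (1) into Cartesian products $P\times Q$ and test whether each product is covered. For $m\le8$, one factor has dimension at most three. We begin by partitioning that factor.

### 5.1 Partitioning a Three-Dimensional Non-dominated Set

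A vector $w$ *cuts* a finite set $C$ in coordinate $l$ if
$$\min_{p\in C}p_l\le w_l<\max_{p\in C}p_l.$$
It *pierces* $C$ if it cuts $C$ in at least two coordinates. A singleton is never pierced, and a vector that pierces $C$ pierces every superset. A *dyadic interval* is a set of integers $\{i2^j,\dots,(i+1)2^j-1\}$.

**Lemma 2.** *Fix $g=2^h\ge4$. A set $P\subset\mathbb R^3$ of $s\ge g$ mutually non-dominated points without ties can be partitioned in $O(s\log s)$ time into $O(g^2)$ parts of size at most $2s/g$, such that every vector pierces at most $18(h+1)^2$ parts.*

*Proof.* Divide each coordinate axis into $g$ consecutive intervals, each containing at most $\lceil s/g\rceil\le2s/g$ of the values of $P$. Number them by $G=\{0,\dots,g-1\}$, and let $\iota:\mathbb R^3\to G^3$ record the interval numbers. Put
$$Z=\{c\in G^3:c\le\iota(p)\text{ for some }p\in P\}.$$
For $p\in P$, non-dominance gives $\iota(p)+(1,1,1)\notin Z$. Let $\mathbf e_k$ denote the unit vectors, and put $o_1=0$, $o_2=\mathbf e_1$ and $o_3=\mathbf e_1+\mathbf e_2$. Then some $k$ satisfies
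$$c(p):=\iota(p)+o_k\in Z,\qquad c(p)+\mathbf e_k\notin Z.$$
Choose one such $k$ and call it the *class* of $p$. We partition each class separately. The construction is written for $k=3$; the other two are obtained by permuting coordinates.

Let $\varphi(\alpha,\beta)$ be the largest $\gamma$ with $(\alpha,\beta,\gamma)\in Z$, or $-1$ if there is none. This function is non-increasing in both arguments, and each $c(p)$ of the class lies on its graph. A *tile* is a set $I\times J\times\{\gamma\}$, where $I\times J\subseteq G^2$ is an inclusion-maximal product of dyadic intervals on which $\varphi$ has the constant value $\gamma$. There are $O(g^2)$ tiles, and they cover the graph.

Assign each $p$ to one tile containing $c(p)$. The points assigned to the same tile form a part. They share their third interval number, so there are at most $2s/g$ of them.

Every axis-parallel grid line meets at most $2(h+1)^2$ tiles:

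- A line in direction 3 fixes $(\alpha,\beta)$. This pair lies in $(h+1)^2$ products $I\times J$, each belonging to at most one tile.
- A line in direction 1 fixes $(\beta,\gamma)$. There are $h+1$ choices of $J\ni\beta$. For each, the set of $\alpha$ with $\varphi=\gamma$ on $\{\alpha\}\times J$ is an interval, by monotonicity. Maximality of the tile forces $I$ to be a maximal dyadic subinterval of it. There are at most two of these of each length.
- Direction 2 is symmetric to direction 1.

Finally, suppose $w$ cuts a part of class $k$ in two coordinates. In each of them, $\iota(w)$ lies weakly between the interval numbers of two points of the part. The line through $\iota(w)+o_k$ in the remaining direction therefore meets the part's tile. Summing over three classes and three directions gives the bound. □

**Lemma 3.** *Fix $\varepsilon>0$, and let $1\le\nu\le n$. Suppose we are given at most $n$ mutually non-dominated points in $\mathbb R^3$ without ties, and at most $n$ further vectors. In $O(n^{1+\varepsilon})$ time, the points can be partitioned into $O(n^{1+\varepsilon}/\nu)$ parts, each pierced by at most $\nu$ of the vectors, and these vectors can be listed for each part.*

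*Proof.* Choose $g=2^h$ so large that $\Delta:=18(h+1)^2\le(g/2)^\varepsilon$. Apply Lemma 2 recursively, splitting sets of fewer than $g$ points into singletons. This builds a tree of bounded degree in $\tilde O(n)$ time. Its internal nodes have depth at most $\log_{g/2}n$.

A vector pierces at most $\Delta^j$ nodes at depth $j$, and hence $O(n^\varepsilon)$ nodes altogether. If bounding boxes are stored at the nodes, these can be found in $O(n^\varepsilon)$ time by descending from the root.

Take as parts the topmost nodes pierced by at most $\nu$ vectors. They partition the points because leaves are not pierced. Each is the root or a child of a node pierced by more than $\nu$ vectors, and there are $O(n^{1+\varepsilon}/\nu)$ nodes of the latter kind. □

### 5.2 Covering a Cartesian Product

**Lemma 4.** *Fix $a\in\{2,3\}$, $b\ge2$ and $\varepsilon>0$, and put $\kappa=\lfloor b/2\rfloor$. Let $P\subset\mathbb R^a$, $Q\subset\mathbb R^b$ and $R\subset\mathbb R^{a+b}$ be without ties, with $s=|P|+|Q|\le n$ and $|R|\le n$. Suppose range queries on $R$ take $\tilde O(1)$ time and $R$ can be listed in $O(n)$ time. Then one can decide in time*
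$$O\big(s\,n^{\kappa/(\kappa+1)+\varepsilon}\big)$$
*whether every point of $P\times Q$ is covered by a vector of $R$.*

*Proof.* Put $\rho=n^{\kappa/(\kappa+1)}$ and $\nu=n/\rho$, so that $\nu^\kappa=\rho$ and $\rho^2\ge n$. If $s\le\rho$, query every pair, in time $\tilde O(s\rho)$. From now on assume $s>\rho$, which gives $n\le s\rho$.

Discard the dominated points of $P$ using a range tree. This does not change the answer. Write $w=(w',w'')$ for $w\in R$, with $w'\in\mathbb R^a$. Apply Lemma 3 to $P$ and the vectors $w'$. If $a=2$, duplicate a coordinate for this step; every original piercing remains a piercing. We obtain $O(\rho n^\varepsilon)$ parts $C$. Each comes with a set $R_C\subseteq R$ of size at most $\nu$ that contains every $w$ for which $w'$ pierces $C$.

Fix a part $C$ and let $\bar c$ be its coordinatewise maximum. For each $p\in C$, compute the local bounds $U_p$ of
$$\{w'':w\in R_C,\ w'\ge p\}.$$
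For each $q\in Q$ and $k\le a$, compute by one range query
$$\tau_k(q)=\max\{w'_k:\ w\in R,\ w''\ge q,\ w'_l\ge\bar c_l\text{ for all }l\ne k\},$$
where $\max\emptyset=-\infty$. We claim that, for $p\in C$,
$$(p,q)\text{ is uncovered}\iff p>\tau(q)\ \text{ and }\ u<q\text{ for some }u\in U_p.\tag{5}$$

If $p_k\le\tau_k(q)$ for some $k$, the vector attaining that maximum covers $(p,q)$. If no $u\in U_p$ satisfies $u<q$, a vector of $R_C$ covers $(p,q)$.

Conversely, let $w$ cover $(p,q)$. If $w\in R_C$, the second condition in (5) fails. Otherwise $w'$ does not pierce $C$. Since $w'\ge p$, it cuts $C$ in every coordinate with $w'_l<\bar c_l$, so there is at most one such coordinate. Call it $k$, choosing $k$ arbitrarily if there is none. Then $p_k\le w'_k\le\tau_k(q)$, and the first condition fails. This proves (5).

Build a range tree on $\{(p,u):p\in C,\ u\in U_p\}$. By (5), one query for each $q$ decides whether $C\times\{q\}$ contains an uncovered point.

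The partition costs $O(n^{1+\varepsilon})$. All local bounds and their range trees cost $\tilde O(s\nu^\kappa)=\tilde O(s\rho)$. The queries cost $\tilde O(s\rho n^\varepsilon)$. Since $n\le s\rho$, running the argument with $\varepsilon/2$ gives the stated bound. □

### 5.3 Time Complexity of the Differentiability Test

It remains to express the minima of tied pairs as products of small total size. This is done by the standard dyadic decomposition underlying range trees.

**Theorem 2.** *For fixed $m\ge2$ and $\varepsilon>0$, differentiability of $\mathcal H$ at $\mathbf Y$ can be decided deterministically in time $O(\mu^{e(m)+\varepsilon})$. For $m\le4$ and $m\ge9$, the time is $\tilde O(\mu^{e(m)})$. If $\mathbf f$ is differentiable at the subvectors of $\mathbf X$ and its values and Jacobians there are given, the same bounds hold for $\mathcal H_{\mathbf F}$ with an additional term $O(\mu d)$.*

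*Proof.* We check statement 3 of Theorem 1. Mobility is determined in $O(\mu d)$ time; for $\mathcal H$, every subvector is mobile. Emergence requires one range query per subvector. We then discard all subvectors that are not positive, since they play no role in (1).

For $m\ge9$, check (1) by a range query for each tied pair with a mobile member. For $m\le8$, treat each coordinate $k$ in turn as follows.

*Removing the other ties.* Make a *test copy* and a *cover copy* of every subvector. In each coordinate other than $k$, replace all values by distinct ranks, placing test copies before cover copies among equal values. A test value is at most a cover value after this change exactly when it was before. Thus (1) is preserved when the pair is represented by test copies and $y^{(l)}$ by a cover copy. Build one range tree on the cover copies.

A *level* $L$ consists of the projections $\pi_k$ of all test copies with a given $k$-th coordinate. Let $R$ consist of the projected cover copies with a larger $k$-th coordinate. The one range tree supports queries on $R$ for every level.

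*Forming products.* Embed the ranks in a dyadic interval of length $O(\mu)$, and consider products of $m-1$ proper dyadic subintervals. Call two such boxes $K,K'$ *opposite* if, in every coordinate, their sides are the two halves of one dyadic interval.

Any two members of $L$ lie in opposite boxes: in each coordinate, take the smallest dyadic interval containing both ranks. Each member lies in $\tilde O(1)$ boxes, and each box has one opposite. The ordered pairs $(L\cap K,L\cap K')$ with both sets nonempty therefore have total size $\tilde O(|L|)$, and can be formed by sorting in that time. Retain only mobile members in the first set, and drop the pair if none remain. Since both orders occur, exactly the tied pairs with a mobile member are represented.

For opposite boxes, the same set supplies the minimum in a given coordinate for every pair. After reordering coordinates, the minima form a product $P\times Q\subset\mathbb R^a\times\mathbb R^b$, with $a\le b$ and $a+b=m-1$. We must decide whether $R$ covers it. Over all levels and boxes,
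$$\sum(|P|+|Q|)=\tilde O(\mu).\tag{6}$$

*Testing the products.* If $a\le1$, then $P$ has a largest element (the empty tuple if $a=0$), and $|Q|$ range queries suffice. This handles every product when $m\le4$.

Otherwise $a\in\{2,3\}$, and Lemma 4 applies with $n=\mu$. For $m=5,6$ we have $b\le3$ and $\kappa=1$. For $m=7,8$ we have $b\le5$ and $\kappa\le2$. Summation by (6) gives the exponents $1+1/2$ and $1+2/3$. □

## 6 Lower Bounds

### 6.1 Encoding Boxes by Ties

The following construction turns many covering questions about one family of boxes into a single differentiability test. Write $[N]=\{1,\dots,N\}$. A *grid box* is a product of nonempty integer intervals.

**Lemma 5.** *Fix $a,b\ge1$ and $m\ge2(a+b)+1$. Let $\mathcal B$ be a family of grid boxes in $[N_1]\times\dots\times[N_{a+b}]$. For $t\in[T]$, let $P_t$ be a set of tuples on the first $a$ axes and $Q_t$ a set of tuples on the last $b$ axes. Put*
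$$n=T+|\mathcal B|+\sum_jN_j+\sum_t(|P_t|+|Q_t|).$$
*In $O(n\log n)$ time one can construct $\mathbf Y$ with $\mu\le n$ subvectors such that $\mathcal H$ is not differentiable at $\mathbf Y$ if and only if some point of some $P_t\times Q_t$ lies in no box of $\mathcal B$. The subvectors have positive integer coordinates, are mutually non-dominated, and have ties only in the last coordinate.*

*Proof.* Each grid axis is represented by two coordinates. We first define *raw values* and a *stage* for every subvector.

- A tuple of $P_t$ or $Q_t$ gives a vector of stage $t$. It has $(-v,v)$ on an axis where the tuple has value $v$, and $(\infty,\infty)$ on the other axes.
- A box $\prod_j[\alpha_j,\beta_j]$ gives a vector of stage $T+1$ with $(-\alpha_j,\beta_j)$ on axis $j$.
- Each axis $j$ and each $v\in[N_j-1]$ give a *separator* of stage $T+1$. It has $(-v-1,v)$ on axis $j$ and $(\infty,\infty)$ on the other axes.

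Any unused coordinates among the first $m-1$ have raw value $0$. In each of the first $m-1$ coordinates, sort by increasing raw value, then by increasing stage, and then arbitrarily. Replace the values by their ranks $1,\dots,\mu$.

A vector of stage $t\le T$ receives last coordinate $T+1-t$. A vector $y$ of stage $T+1$ receives $T+1+\mu-y_1$. Thus ties occur only in the last coordinate, within a stage $t\le T$. By (1), such a tie can be hidden only by a vector of stage $T+1$ or of a stage $t'<t$. On the first $m-1$ coordinates, the former covers the minimum exactly when it does so in raw values. The latter must be strictly larger than the minimum in all raw values.

Two tuples of $P_t$ differ on some axis, say with values $v<v'$. Their raw minimum there is $(-v',v)$, so the separator for that axis and $v$ covers it. They are not interlaced. The same holds for two tuples of $Q_t$.

Now take $p\in P_t$ and $q\in Q_t$, and write $z=(p,q)$. Their raw minimum is $(-z_j,z_j)$ on every axis $j$. A separator cannot cover it, since that would require $v+1\le z_j\le v$. Neither can a tuple of an earlier stage, since on one of its axes that would require both $v<z_j$ and $v>z_j$. A box vector covers it exactly when the box contains $z$. Theorem 1 now gives the asserted equivalence.

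It remains to check non-dominance. Two vectors of stage $T+1$ are ordered oppositely by their first and last coordinates. So are two occurrences of the same tuple at different stages. Different tuples on the same axes are incomparable on an axis where they differ. A $P$-tuple and a $Q$-tuple each have an infinite raw value where the other is finite.

Finally, a vector of stage $T+1$ exceeds every tuple vector in the last coordinate but is smaller in another. For a box vector, use an infinite raw value of the tuple. For a separator, observe that $(-v-1,v)$ covers neither $(\infty,\infty)$ nor any pair $(-u,u)$. □

### 6.2 Reductions from Clique Detection

**Theorem 3.** *Let a simple graph have $N$ vertices, $M$ edges and no isolated vertex. For each row below and each fixed $m$ in its range, one can construct in $O(n\log n)$ time a vector $\mathbf Y$ with $O(n)$ subvectors, of the form given in Lemma 5, such that $\mathcal H$ is not differentiable at $\mathbf Y$ if and only if the graph contains the listed subgraph.*

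| Objectives | Size $n$ | Subgraph |
|---|---|---|
| $m\ge5$ | $M$ | triangle |
| $m\ge7$ | $N^3$ | 5-clique |
| $m\ge9$ | $N^2$ | 4-clique |

*Proof.* Identify the vertices with $[N]$. No vertex is adjacent to itself. We apply Lemma 5 three times.

*Triangles.* Take $a=b=1$ and $T=N$. Let both $P_t$ and $Q_t$ be the neighborhood of $t$. For every vertex $u$ and every maximal interval $I$ of non-neighbors of $u$, include the box $\{u\}\times I$. There are at most $2M+N=O(M)$ boxes. A pair $(u,v)\in P_t\times Q_t$ lies in no box exactly when $t,u,v$ form a triangle.

*5-cliques.* Take $a=1$, $b=2$ and $T=N$. The first axis indexes edges, and the other two index vertices. Let $P_t$ contain the edges that form a triangle with $t$. Let $Q_t$ contain the ordered vertex pairs that form a triangle with $t$. Whenever a vertex $v$ fails to be adjacent to at least one end of an edge $\eta$, include
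$$\{\eta\}\times\{v\}\times[N]\qquad\text{and}\qquad\{\eta\}\times[N]\times\{v\}.$$
The total size is $O(N^3)$. A triple $(\eta,u,v)\in P_t\times Q_t$ lies in no box exactly when $t,u,v$ and the two ends of $\eta$ form a 5-clique.

*4-cliques.* Take $a=b=2$ and $T=1$, with all four axes indexing vertices. Let both $P_1$ and $Q_1$ contain all ordered adjacent pairs. For every ordered non-adjacent pair $(u,v)$, every $j\in\{1,2\}$ and every $j'\in\{3,4\}$, include the box $\{z:z_j=u,\ z_{j'}=v\}$. The total size is $O(N^2)$. The points of $P_1\times Q_1$ outside all boxes are exactly the ordered 4-cliques. □

The *combinatorial clique hypothesis* states that, for fixed $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $k$-clique in time $O(N^{k-\varepsilon})$; see, for example, [17]. As usual, "combinatorial" is an informal restriction that excludes algebraic methods such as fast matrix multiplication. All algorithms and reductions in this paper are combinatorial. Only $k=3,4,5$ are needed.

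**Corollary 1.** *Under the combinatorial clique hypothesis, for no fixed $m\ge2$ and $\varepsilon>0$ does a combinatorial algorithm decide differentiability of $\mathcal H$ in time $O(\mu^{e(m)-\varepsilon})$. Unconditionally, an $O(\mu^\gamma)$ test of any kind for some $m\ge5$ detects triangles in time $O(M^\gamma+M\log M)$.*

*Proof.* For $m\le4$, linear time is necessary. Indeed, in a positive non-dominated set without ties, replacing any unread subvector by a copy of another destroys differentiability.

For the other three ranges of $m$ and small $\varepsilon$, Theorem 3 would give times $O(N^{3-2\varepsilon})$, $O(N^{5-3\varepsilon})$ and $O(N^{4-2\varepsilon})$ for triangles, 5-cliques and 4-cliques, respectively. The last assertion follows from the first row of that theorem. □

For comparison, the algorithm of Alon, Yuster and Zwick [18] detects triangles in $O(M^{1.41})$ time using fast matrix multiplication.

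### 6.3 Consequence for Computing the Gradient

The complexity bounds in [1, Theorem 4] assume that there are no ties. This assumption does not remove the obstacle.

**Corollary 2.** *For $m\ge5$, both assertions of Corollary 1 also hold for computing $\nabla\mathcal H$ at positive vectors without ties.*

*Proof.* Let $\mathbf Y$ come from Lemma 5. Form $\mathbf Y'$ by adding $i/(2\mu)$ to the last coordinate of subvector $i$, and form $\mathbf Y''$ by adding $(\mu+1-i)/(2\mu)$ instead. Neither has ties.

By Lemma 1, the derivative with respect to $y_m^{(i)}$ at $\mathbf Y'$ is the measure of what remains of $\Phi_m^{(i)}$ after removing the faces of originally tied subvectors with larger index. At $\mathbf Y''$, the faces with smaller index are removed.

If $\mathbf Y$ has no interlaced pair, both derivatives equal $\lambda(\Phi_m^{(i)})$ for every $i$. Otherwise, take the largest index $i$ occurring in an interlaced pair. Its first derivative equals $\lambda(\Phi_m^{(i)})$, and its second is smaller. Two gradient evaluations therefore decide differentiability at $\mathbf Y$. □

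## 7 Conclusions and Outlook

Interlaced pairs and emergent boundary points are the only obstructions to the existence of the hypervolume gradient in the objective space. They can be detected in near-linear time for up to four objectives and in subquadratic time for up to eight. Under the combinatorial clique hypothesis, the exponents $1$, $3/2$, $5/3$ and $2$ are optimal among combinatorial algorithms, which leaves no gap for any fixed number of objectives. Moreover, extending the $O(\mu\log\mu)$ gradient computation of [1] to five objectives, by any method, would give triangle detection in $O(M\log M)$ time.

The optimal exponents for unrestricted algorithms remain open. In particular, we do not know whether the test for five objectives reduces back to sparse triangle detection, or whether algebraic methods make it subquadratic for every fixed $m$.
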